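# The Rate Cost of Codecs That Commute with Max Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-local codec placement saves operand traffic by sharing one codec across operators that commute with it. One might hope to save more by replacing the shared element-wise codec with a vector quantizer. This work shows that a single max-pooling operator removes that advantage, whatever the block length. For uniform features, element-wise linear quantization is exactly optimal among commuting codecs at every bitwidth. For general independent features, and for correlated Gaussian features, element-wise quantization is optimal at high resolution. Commutation splits into two weaker conditions, and I determine the optimal high-resolution rate under each. Either one forfeits the entire space-filling gain of vector quantization and retains a one-sided shaping gain. For independent Gaussian features, each condition costs $0.534$ bits per item above Shannon's limit, and the two together cost $0.722$ bits.

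## 1 Rationale

Spallanzani [2026] partitions a computational graph into subgraphs that each share one encoder-decoder pair, or **codec**. The partition is derived from a table of *transparent* operators, meaning those that commute with the codec. With element-wise linear quantization, it lowers modeled traffic by 24%–44% relative to local placement.

The traffic on a compressed edge is its number of items times the bits per item. Since the framework also admits block-wise and vector codecs, it is natural to keep the placement and reduce the bits. Vector quantizers improve on scalar ones in three ways [Lookabaugh and Gray, 1989]:

- their cells can be rounder than cubes (*space-filling gain*);
- their codebooks can omit atypical vectors (*shaping gain*);
- they can exploit correlations (*memory gain*).

Any codec acting on the channels at one spatial position commutes with spatial slicing and nearest-neighbor upsampling. Max pooling, which the table also declares transparent, is more demanding: a codebook containing $(1,0)$ and $(0,1)$ must contain $(1,1)$. This does not force the codec to be element-wise. For instance, if $q$ is a monotone scalar quantizer, then $(x_1,x_2)\mapsto(q(x_1),q(\max(x_1,x_2)))$ commutes with pooling. The question is whether any commuting codec, on blocks of any length, compresses better.

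To my knowledge, the only lower bound previously applicable at all block lengths was Shannon's, which ignores commutation. Panter and Dite [1951] and Gish and Pierce [1968] found the high-resolution performance of fixed-rate and entropy-coded scalar quantizers. Misra et al. [2011] optimize quantizers for a downstream function such as the maximum, but assume that they are scalar. Pettie and Wang [2021] study mergeable sketches for a different task, cardinality estimation, and prove a sharp bound for a subclass of them.

This work 1) proves an exact bound for uniform features, 2) determines the high-resolution rate of commuting codecs, 3) gives matching bounds and constructions for both halves of commutation, and 4) extends the bounds to pooling operators whose ports use different codecs.

## 2 The bounds

A codec on blocks of $d$ channels is a measurable map $Q=g^{-1}\circ g:\mathbb R^d\to\mathbb R^d$ with finite range. As in Spallanzani [2026], it satisfies $Q\circ Q=Q$. Its range is the **codebook**. If there are $N$ codewords, its **rate** is $\frac1d\log N$. Its **distortion** on a random block $X$ is $\frac1d\mathbb E\|X-Q(X)\|^2$. Logarithms are natural unless a value is given in bits.

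Max pooling maps two blocks to their coordinate-wise maximum $x\vee y$. An operator on encoded values that decodes, pools, and re-encodes computes $Q(Q(x)\vee Q(y))$, and thus rounds twice. Call $Q$

- **closed** if the output rounding has no effect: $Q(Q(x)\vee Q(y))=Q(x)\vee Q(y)$;
- **mergeable** if the input rounding has no effect: $Q(Q(x)\vee Q(y))=Q(x\vee y)$;
- **transparent** if $Q(x\vee y)=Q(x)\vee Q(y)$.

Each identity is required for all $x,y$, and larger pooling windows give equivalent conditions. A codec is transparent exactly when it is both closed and mergeable. The block $X$ models the data that is effectively rounded: an input block for a closed codec, and a pooled block for a mergeable one.

Unless stated otherwise, the channels of $X$ are independent with a common density $p$. I assume that $p$ is bounded, is positive and continuous on an open interval, vanishes elsewhere, and has a finite third absolute moment. Let $R_{\mathsf C}(D)$, $R_{\mathsf M}(D)$, and $R_{\mathsf T}(D)$ be the infimal rates of closed, mergeable, and transparent codecs with distortion at most $D$. **These infima range over all block lengths $d$.**

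One functional governs all three rates. For a step function $\psi:\mathbb R\to\mathbb R$ with finitely many steps, let

$$\Phi(\psi)=\mathbb E\,\psi(X_1)+\frac32\log\int p^{1/3}e^{-2\psi/3},$$

and set

$$h_{\mathsf C}=\inf_{\psi\text{ non-increasing}}\Phi(\psi),\qquad h_{\mathsf M}=\inf_{\psi\text{ non-decreasing}}\Phi(\psi),\qquad h_{\mathsf T}=\Phi(0).$$

The function $\psi$ is a price on channel values. Algorithm 1 applies a scalar quantizer $q$ to the blocks that stay within a budget, in the manner of Laroia and Farvardin [1993]. A non-increasing price makes the codec closed, and a non-decreasing price makes it mergeable.

> **Algorithm 1.** $y\gets budgeted\_codec(x,q,\psi,\varepsilon)$
>
> 1. If $\sum_j\psi(x_j)\le d\,(\mathbb E\psi(X_1)+\varepsilon)$, return $(q(x_1),\dots,q(x_d))$.
> 2. Otherwise, return $(q_{\max},\dots,q_{\max})$, where $q_{\max}$ is the largest level of $q$.

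The lower bounds rest on two observations. First, under a transparent codec, other channels can affect a channel only by imposing a floor on its output. A high floor is costly, so the codebook must be about as large as a product codebook. Second, the maximum of many suitably chosen codewords takes a few coordinates from each. This splicing destroys the dependence between coordinates on which the space-filling gain relies, and a closed codebook must contain every spliced word.

Below, $o(1)$ refers to $D\to0$ and is uniform over block lengths and codecs.

**Theorem 1.** *If $X$ is uniform on $(0,1)^d$, every transparent codec with $N$ codewords has distortion at least $N^{-2/d}/12$. Element-wise linear quantization attains equality whenever $N=k^d$ for an integer $k$.*

**Theorem 2.** *Transparent codecs satisfy*

$$R_{\mathsf T}(D)=h_{\mathsf T}-\tfrac12\log(12D)+o(1),$$

*and element-wise codecs attain this rate. The same holds, with $p$ standard normal, for centered jointly Gaussian channels of unit variance, provided that each channel's variance conditional on the others is at least a fixed $\lambda>0$.*

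**Theorem 3.** *Closed and mergeable codecs satisfy*

$$R_{\mathsf C}(D)=h_{\mathsf C}-\tfrac12\log(12D)+o(1),\qquad R_{\mathsf M}(D)=h_{\mathsf M}-\tfrac12\log(12D)+o(1).$$

**Theorem 4.** *Let $Q_0,Q_1,Q_2$ be codecs, where $Q_0$ has distortion at most $D$.*

- *If $Q_0(x\vee y)=Q_1(x)\vee Q_2(y)$ for all $x,y$, then $Q_0$ is transparent, and $Q_1,Q_2$ each have at least as many codewords as $Q_0$.*
- *If $Q_0(x\vee y)$ is any function of $(Q_1(x),Q_2(y))$, then $Q_1,Q_2$ each have rate at least $R_{\mathsf M}(D)-o(1)$.*

## 3 Evaluation

The baseline is unconstrained vector quantization. Its optimal rate is $h-\frac12\log(2\pi eD)+o(1)$, where $h$ is the differential entropy of $p$ [Berger, 1971; Linder and Zamir, 1994]. Table 1 gives the limiting excess over this baseline. Appendix B derives the entries.

| Channel law | Closed | Mergeable | Transparent |
|---|---:|---:|---:|
| Uniform | 0.255 | 0.255 | 0.255 |
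| Gaussian | 0.534 | 0.534 | 0.722 |
| Exponential | 1.189 | 0.255 | 1.189 |

*Table 1: Optimal excess rate as $D\to0$, in bits per item. The last column is also the excess of the best element-wise codec.*

Jensen's inequality gives $\Phi\ge h$. Every class therefore loses at least $\frac12\log_2(\pi e/6)\approx0.255$ bits, which is the whole space-filling gain.

The retained shaping gain depends on the distribution. For exponential features, a mergeable codec saves $0.935$ bits per item over every transparent codec and still rounds only once.

Correlation can make the cost of transparency arbitrarily large. Gaussian channels with covariances $r^{|i-j|}$, where $|r|<1$, satisfy Theorem 2 with $\lambda=(1-r^2)/(1+r^2)$. Their unconstrained rate is $\frac12\log((1-r^2)/D)$ for small $D$ [Berger, 1971]. Transparency thus costs $0.722-\frac12\log_2(1-r^2)$ bits, or $1.92$ bits at $r=0.9$.

## 4 Discussion

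A subgraph shares one codec, so one transparent pooling operator constrains all its edges. Under the stated feature models, a better codec class cannot lower the high-resolution traffic of that subgraph at equal distortion. Any improvement must weaken the commutation rule, and Theorem 3 gives the exact return on the two weakenings that avoid a second rounding.

Spallanzani [2026] asks which transformations of codec parameters can be added to the placement algorithm. Theorem 4 does not settle that algorithmic question, but it bounds the rate that such transformations could save at a pooling operator. The obstruction depends on the operator: lattices are closed under addition, yet they attain the full space-filling gain as the dimension grows [Zamir and Feder, 1996].

The results concern fixed-rate codecs, squared error, and pooling that combines distinct blocks coordinate-wise. They do not measure application accuracy or encoding time. Only Theorem 1 gives an exact optimum at finite bitwidth, and I do not know whether it extends to closed or mergeable codecs.

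## A Constructions & proofs

### Notation

**Order and distortion.** Blocks are ordered coordinate-wise, and $x\wedge y$ is the coordinate-wise minimum. Write $[d]=\{1,\dots,d\}$ and $D_j=\mathbb E(X_j-Q(X)_j)^2$.

**Entropy.** $H$ is entropy, $I$ is mutual information, and $H_2$ is the binary entropy function. On $(0,1)$, define

$$\omega(x)=\frac{H_2(x)}{x\log(1/x)}=1+\frac{-\log(1-x)}{x}\cdot\frac{1-x}{-\log x}.$$

Both factors on the right are positive and increasing, so $\omega$ is increasing and exceeds $1$.

**Second moments.** If a measure $\mu$ on $\mathbb R$ has mass $\alpha$ and density at most $\beta$, then for every $y$,

$$\int(u-y)^2\,d\mu(u)\ge\frac{\alpha^3}{\kappa\beta^2}\tag{1}$$

with $\kappa=12$. If $\mu$ lies on one side of $y$, this holds with $\kappa=3$. In each case the minimizing measure fills an interval of length $\alpha/\beta$ as close to $y$ as possible.

**Bins.** Let $F$ be the distribution function of $p$, and let $K$ be a power of two. Split $(0,1)$ into $K$ equal **bins**; their preimages under $F$ are also called bins. Define

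$$w_i=\inf_{\text{bin }i}p^{-2},\qquad a_i=\frac{w_i^{1/3}}K,\qquad \nu_i=\int_{\text{bin }i}p^{1/3}.$$

Then $w_i\ge\|p\|_\infty^{-2}$ and $a_i\le\nu_i$. Hölder's inequality and the moment assumption give $\int p^{1/3}<\infty$. By continuity and monotone convergence,

$$\sum_i a_i\longrightarrow\int p^{1/3}\qquad(K\to\infty).\tag{2}$$

For a positive probability vector $\pi$ on $[K]$, put $L(\pi)=-\frac32\sum_i\pi_i\log(\pi_i/a_i)$.

**Congruences.** A **congruence** is an equivalence relation on $\mathbb R^d$ such that $x\sim x'$ implies $x\vee y\sim x'\vee y$ for all $y$.

### Main bounds

**Proof of Theorem 1.** The bound follows from Theorem 6 and the AM–GM inequality. Rounding each channel to the midpoints of $k$ equal intervals attains it. ∎

**Proof of Theorem 2.** Theorem 8 gives the lower bound. For the upper bound, apply the scalar quantizer of (10) to each channel. It is monotone, hence transparent, and its distortion depends only on the marginals. ∎

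**Proof of Theorem 3.** For a mergeable codec, the relation $Q(x)=Q(x')$ is a congruence. Thus Theorem 9 gives both lower bounds. Theorem 11 gives both upper bounds. ∎

**Proof of Theorem 4.** In the first case, taking $y=x$ gives $Q_0=Q_1\vee Q_2$. Hence

$$Q_0(x\vee y)=Q_0(x\vee y)\vee Q_0(y\vee x)=Q_1(x)\vee Q_2(y)\vee Q_1(y)\vee Q_2(x)=Q_0(x)\vee Q_0(y).$$

In both cases, write $x\sim x'$ if $Q_0(x\vee y)=Q_0(x'\vee y)$ for all $y$. This is a congruence, and taking $y=x\wedge x'$ shows that $Q_0$ is constant on its classes. For $i=1,2$, the equality $Q_i(x)=Q_i(x')$ implies $x\sim x'$. So $Q_i$ has at least as many codewords as there are classes. This completes the first case, and Theorem 9 completes the second. ∎

### Decompose transparent codecs

A transparent codec is monotone, because $x\le y$ implies $Q(y)=Q(x)\vee Q(y)$. Define

$$\phi_j(t)=\min\{Q(x)_j:x_j=t\},\qquad W_j(x)=\min\{Q(x')_j:x'_i=x_i\text{ for all }i\ne j\}.$$

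The function $\phi_j$ is non-decreasing, and $W_j$ does not depend on $x_j$.

**Theorem 5.** *A transparent codec with $N$ codewords has the following properties.*

- *$Q(x)_j=\max(\phi_j(x_j),W_j(x))$.*
- *$W_j(x\vee y)=\max(W_j(x),W_j(y))$.*
- *For every $v$, we have $N\ge\prod_jn_j(v)$, where $n_j(v)$ is the number of values of $\max(\phi_j(t),W_j(v))$ for $t\le v_j$.*

*Proof.* By monotonicity, the minimizers defining $\phi_j(x_j)$ and $W_j(x)$ can be chosen below $x$. Their maximum is then $x$, which gives the first property.

For the second, set the $j$-th coordinates of $x$ and $y$ to a common value low enough to attain all three minima, and apply transparency.

For the third, if $x\le v$, then $\max(Q(x)_j,W_j(v))=\max(\phi_j(x_j),W_j(v))$. Thus $Q(x)$ determines these $d$ values, and they can be varied independently. ∎

### Bound uniform features

**Theorem 6.** *If $X$ is uniform on $(0,1)^d$ and $Q$ is transparent, then $\log N\ge-\frac12\sum_j\log(12D_j)$.*

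*Proof.* I construct a random codeword and divide its entropy among the channels.

*Irreducible codewords.* The codebook is closed under $\vee$. It has a least element $\bot$, namely the image of the coordinate-wise minimum of all codewords. Call a codeword $c\ne\bot$ irreducible if it is not the maximum of two strictly smaller codewords. Every codeword is the maximum of $\bot$ and the irreducibles below it.

Suppose that $c$ is irreducible and $c\le a\vee b$ for codewords $a,b$. Then $c=Q(c)=Q(c\wedge a)\vee Q(c\wedge b)$, so one of the two terms equals $c$. By monotonicity,

$$c\le a\quad\text{or}\quad c\le b.\tag{3}$$

*A random codeword.* Fix $j$, and omit it from subscripts where possible. Let $0=\tau_0<\dots<\tau_k=1$ and $r_1<\dots<r_k$ be such that $\phi_j=r_l$ on $(\tau_{l-1},\tau_l)$.

For $l\ge2$, the finite set $\{Q(x):x_j>\tau_{l-1}\}$ has a least element, by monotonicity. Its $j$-th coordinate is $r_l>\bot_j$. Hence there is an irreducible $c(j,l)$ with

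$$c(j,l)_j=r_l,\qquad c(j,l)\le Q(x)\ \text{ whenever }x_j>\tau_{l-1}.\tag{4}$$

Give the pair $(j,l)$ the mass $u_{j,l}=\log(\tau_l/\tau_{l-1})$. Activate all pairs independently, with probabilities $1-e^{-u_{j,l}}$. Let $Y$ be the maximum of $\bot$ and the codewords of the active pairs.

Let $\ell_j$ be the largest active index of channel $j$, or $1$ if there is none. Since $\Pr(\ell_j\le l)=\tau_l$, we can generate $X$ by drawing each $X_j$ independently and uniformly from its $\ell_j$-th interval.

*Its entropy.* Let $u_c$ be the total mass of the pairs assigned to $c$. Reveal the events $\{c\le Y\}$ for the assigned irreducibles, with larger ones first. By (3), the event for $c$ is already determined if a pair assigned to some $c'>c$ is active. Otherwise, it is a fresh trial with failure probability $e^{-u_c}$. The latter case has probability $e^{u_c}\Pr(c\not\le Y)$. As for the linearizable sketches of Pettie and Wang [2021], the chain rule gives

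$$\log N\ge H(Y)=\sum_cu_c\Pr(c\not\le Y)\,\omega(e^{-u_c}).\tag{5}$$

*The share of channel $j$.* Define the rank of any pair $(i,l')$ as the largest $l$ with $r_l\le c(i,l')_j$, or $1$ if there is none. The pair $(j,l)$ has rank $l$. Let $\ell'_j$ be the largest rank of an active pair from another channel, or $1$ if there is none. It is independent of $X_j$. Put $y_j=\max(\ell_j,\ell'_j)$ and $G_l=\Pr(y_j\le l)$.

Let $c=c(j,l)$. Every pair assigned to a codeword $c'\ge c$ has rank at least $l$, so $\Pr(c\not\le Y)\ge G_{l-1}$. Every pair assigned to $c$ has rank exactly $l$. The pairs of rank $l$ have total mass $\log(G_l/G_{l-1})$, so $e^{-u_c}\ge G_{l-1}/G_l$. Splitting each $u_c$ in (5) among its pairs therefore gives $\log N\ge\sum_jS_j$, where

$$S_j=\sum_{l=2}^k\log\frac{\tau_l}{\tau_{l-1}}\;G_{l-1}\,\omega\!\left(\frac{G_{l-1}}{G_l}\right).\tag{6}$$

*The distortion of channel $j$.* Put $\tilde r_l=\max(r_l,\tau_l/2)$ and $\Delta_l=\mathbb E(X_j-\tilde r_{\max(\ell_j,l)})^2$. Since $\tilde r_{l+1}\ge\tilde r_l\ge\tau_l/2$,

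$$\Delta_{l+1}-\Delta_l=\int_0^{\tau_l}\big[(x-\tilde r_{l+1})^2-(x-\tilde r_l)^2\big]dx\ge0.$$

Condition on the values and activations of all other channels. This fixes $\ell'_j$ and $t=\max(W_j(X),r_1)$, and (4) gives $t\ge r_{\ell'_j}$. Let $l\ge\ell'_j$ be the last index with $r_l\le t$. By Theorem 5, the conditional distortion is

$$\int_0^{\tau_l}(x-t)^2dx+\sum_{i>l}\int_{\tau_{i-1}}^{\tau_i}(x-r_i)^2dx\ \ge\ \Delta_l\ \ge\ \Delta_{\ell'_j}.$$

Indeed, $\tilde r_l$ minimizes the first integral over $t\ge r_l$. Also, replacing $r_i$ by $\tilde r_i$ can only move it toward the midpoint of its interval.

Averaging gives $D_j\ge\mathbb E(X_j-\tilde r_{y_j})^2\ge\mathbb E\operatorname{Var}(X_j\mid y_j)$. Theorem 7 now yields $S_j\ge-\frac12\log(12D_j)$. ∎

**Theorem 7.** *Let $0=\tau_0<\dots<\tau_k=1$, let $X$ be uniform on $(0,1)$, and let $\ell$ be the index of its interval. Let $\ell'\in[k]$ be independent of $X$, with $\Pr(\ell'=1)>0$. Put $y=\max(\ell,\ell')$ and $G_l=\Pr(y\le l)$, and define $S$ by (6). Then $12\,\mathbb E\operatorname{Var}(X\mid y)\ge e^{-2S}$.*

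*Proof.* Use induction on $k$. The case $k=1$ is an equality.

For $k\ge2$, write $\tau=\tau_{k-1}$, $G=G_{k-1}$, and $\eta=H_2(G)$. Since $0<G\le\tau<1$, we have $\tau=G^\theta$ for some $\theta\in(0,1]$. Conditional on $y<k$, the pair $(X/\tau,\ell')$ is an instance with $k-1$ intervals. If $S'$ is its sum (6), then $S=\theta\eta+GS'$.

Let $z\in(0,1]$ be twelve times the expected conditional variance in that instance. By induction, $z\ge e^{-2S'}$. By the law of total variance, $12\,\mathbb E\operatorname{Var}(X\mid y)$ equals the left side of

$$1-\frac{3G(1-\tau)^2}{1-G}-G\tau^2(1-z)\ \ge\ z^Ge^{-2\theta\eta},\tag{7}$$

so it remains to prove (7).

The function $(1-e^{-x})^2/x$ increases until the positive root $x_0$ of $e^x=1+2x$, and then decreases. Since $2\log(7/2)>5/2$, we have $x_0>\log(7/2)>5/4$. The maximum is therefore $4x_0/(1+2x_0)^2<5/12$. Taking $x=\theta\log(1/G)$ gives $(1-\tau)^2\le\theta\beta$, where

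$$\beta=\begin{cases}(1-G)^2,&G\ge2/7,\\ \frac5{12}\log(1/G),&G<2/7.\end{cases}$$

Convexity also gives $\tau^2\le1-\theta+\theta G^2$.

Substitute these two bounds into (7), holding $G$ and $z$ fixed. The left side becomes affine in $\theta$ and the right side is convex, so only the endpoints need checking. At $\theta=0$, the inequality is $1-G(1-z)\ge z^G$, which is weighted AM–GM. At $\theta=1$, it is

$$1-\frac{3G\beta}{1-G}-G^3(1-z)\ge z^Ge^{-2\eta}.$$

If $G\ge2/7$, the left side is $(1-G)\cdot(1-G)^2+G\cdot G^2z$, and weighted AM–GM applies again.

If $G<2/7$, then $e^{-2\eta}\ge1/4\ge G^2$, so $z^Ge^{-2\eta}\le e^{-2\eta}-G^3(1-z)$. It thus suffices to treat $z=1$, where the inequality reads

$$\omega(G)\,\chi(G)\ge\frac54,\qquad \chi(G)=(1-G)\frac{1-e^{-2H_2(G)}}{H_2(G)}.$$

On $(0,1/2]$, $\omega$ increases and $\chi$ decreases. Evaluating at the endpoints gives the following lower bounds.

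| Range of $G$ | $\omega(G)$ | $\chi(G)$ |
|---|---:|---:|
| $(0,1/10]$ | 1 | 1.32 |
| $[1/10,1/5]$ | 1.41 | 1.01 |
| $[1/5,2/7]$ | 1.55 | 0.83 |

Each product exceeds $5/4$. ∎

### Count codewords

**Theorem 8.** *Under either feature model of Theorem 2, a transparent codec with distortion at most $D$ has rate at least $h_{\mathsf T}-\frac12\log(12D)-o(1)$.*

*Proof.* Fix $K$ and a small $\varepsilon>0$. Let $\alpha=F^{-1}(\varepsilon)$, $\beta=F^{-1}(1-\varepsilon)$, and $\Lambda=\lceil\log(1/D)\rceil$. Put $e_j=\Pr(W_j(X)>\alpha)$, and let $\bar e$ be the average of the $e_j$.

*High floors are rare.* For independent channels, fix $\alpha'<\alpha$ with $F(\alpha')>0$. Then $D_j\ge e_jF(\alpha')(\alpha-\alpha')^2$, so $\bar e=O(D)$.

For Gaussian channels, the mean of $X_j$ given the other channels exceeds $\Lambda^{1/4}$ with probability at most $e^{-\sqrt\Lambda/2}$. When it does not, the conditional probability of $X_j\le\alpha-1$ is at least $e^{-O(\sqrt\Lambda)}$. Thus $\bar e\le e^{-\sqrt\Lambda/2}+De^{O(\sqrt\Lambda)}$. In both models, $\bar e=o(\Lambda^{-2})$.

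*A large box.* Call channel $j$ good for $v\in\mathbb R^d$ if

$$W_j(v)\le\alpha,\qquad v_j\ge\beta,\qquad e_j\le\varepsilon^2,\qquad D_j\le\sqrt D.$$

Draw $v$ as the maximum of $\Lambda$ independent copies of $X$. By Theorem 5, the expected fraction of bad channels is at most

$$\Lambda\bar e+(1-\varepsilon)^\Lambda+\bar e/\varepsilon^2+\sqrt D=o(1/\Lambda).$$

Fix a $v$ whose fraction of good channels is $\theta=1-o(1/\Lambda)$.

*Good channels have many levels.* For good $j$, the monotone function $q_j=\max(\phi_j,\alpha)$ takes at most $n_j=n_j(v)$ values on $[\alpha,\beta]$. When $W_j(X)\le\alpha\le X_j$, its error on $X_j$ is at most that of $Q(X)_j$.

By Markov's inequality, the set

$$E_j=\{t\in[\alpha,\beta]:\Pr(W_j(X)>\alpha\mid X_j=t)\le\varepsilon\}$$

has probability at least $1-3\varepsilon$. Moreover, $D_j\ge(1-\varepsilon)\int_{E_j}(t-q_j(t))^2p(t)\,dt$.

The bins and the level sets of $q_j$ cut $E_j$ into at most $n_j+K$ pieces. By (1), a piece of probability $s$ in bin $i$ contributes at least $(w_i^{1/3}s)^3/12$ to this integral. The numbers $w_i^{1/3}s$ sum to at least $\sigma=\sum_ia_i-3\varepsilon\max_iw_i^{1/3}$, which is positive for small $\varepsilon$. By convexity,

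$$D_j\ge\frac{(1-\varepsilon)\sigma^3}{12(n_j+K)^2}.$$

Since $D_j\le\sqrt D$, we have $\log n_j=\log(n_j+K)-o(1)$. The good channels have average distortion at most $D/\theta$. Theorem 5 and Jensen's inequality give

$$\frac1d\log N\ge\frac\theta2\log\frac{(1-\varepsilon)\sigma^3\theta}{12D}-o(1)=\frac12\log\frac{(1-\varepsilon)\sigma^3}{12D}-o(1).$$

Let $\varepsilon\to0$ and then $K\to\infty$, using (2). ∎

### Splice codewords

**Theorem 9.** *Let $Q$ have distortion at most $D$.*

- *If $Q$ is closed, its rate is at least $h_{\mathsf C}-\frac12\log(12D)-o(1)$.*
- *If $Q$ is constant on the classes of a congruence with $N$ classes, then $\frac1d\log N\ge h_{\mathsf M}-\frac12\log(12D)-o(1)$.*

*Proof.* Both claims reduce to Theorem 10 below. Applying $F$ coordinate-wise makes $U=F(X)$ uniform on the cube.

*Closed codecs.* The vector $Y=F(Q(X))$ takes values in a $\vee$-closed set that is no larger than the codebook. Since $F'\le w_i^{-1/2}$ on bin $i$, Theorem 10 applies with $\delta=D$ and $A=\|p\|_\infty^2$. The rate is therefore at least

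$$L(\pi)-\tfrac12\log(12D)-o(1)\tag{8}$$

whenever $\pi_1+\dots+\pi_i\le i/K$ for all $i$.

*Congruences.* Let $J(x)=\{y:x\vee y\sim x\}$. This set contains $x$, depends only on the class of $x$, and is a union of classes. It is closed downward and under $\vee$, so it is a product of intervals unbounded below. Let $t(x)\in(-\infty,\infty]^d$ be its upper corner. Then $t(x)\ge x$, and $t$ takes at most $N$ values.

These values are closed under $\wedge$. To see this, let $z$ be the maximum of one representative from each class in the non-empty set $J(x)\cap J(x')$. Then $J(z)=J(x)\cap J(x')$, so $t(z)=t(x)\wedge t(x')$.

If $x\le y\le x'$ and $x\sim x'$, then $y=x\vee y\sim x'\vee y=x'$. Thus each class meets a line in direction $j$ in an interval. The interval containing $x$ has upper endpoint $t(x)_j$, and $Q$ is constant on it.

Fix such a line, and suppose that one of its intervals meets bin $i$ in a set of probability $s$. By (1), this set contributes at least $w_is^3/12$ to the distortion of $Q$ along the line. It contributes exactly $w_is^3/3$ to the weighted, clipped distortion of $F(t(X))$ defined in Theorem 10. The latter distortion is therefore at most $4D$. The same comparison on whole intervals bounds the unweighted distortion by $4\|p\|_\infty^2D$.

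Now reflect the cube by $u\mapsto1-u$, and apply Theorem 10 with $\delta=4D$ and $\kappa=3$. This gives (8) for $\frac1d\log N$ whenever $\pi_1+\dots+\pi_i\ge i/K$ for all $i$.

*Choosing $\pi$.* Consider the points $(a_1+\dots+a_i,\ i/K)$ for $0\le i\le K$. Take their greatest convex minorant in the first case, and their least concave majorant in the second. Let $s_i$ be its slope over the $i$-th interval. Then $0<s_i\le\|p\|_\infty^{2/3}$, and $\pi_i=s_ia_i$ is a probability vector with the required partial sums.

Set $\psi=-\frac32\log s_i$ on bin $i$. This function is non-increasing in the first case and non-decreasing in the second. On each maximal run of equal slopes, $\pi$ and the uniform vector have the same mass. Hence $\mathbb E\psi(X_1)=L(\pi)$, and

$$\Phi(\psi)=L(\pi)+\frac32\log\sum_is_i\nu_i\le L(\pi)+\frac32\|p\|_\infty^{2/3}\sum_i(\nu_i-a_i).$$

By (2), the last term vanishes as $K\to\infty$. Together with (8), this gives both claims. ∎

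The next proof bounds the size of a closed family by the entropy of a maximum of samples, an idea used for union-closed families by Gilmer [2022]. Its use of sparse random coordinate sets is related to the conditioning arguments of Montanari [2008] and Raghavendra and Tan [2012].

**Theorem 10.** *Fix $K$, the weights $w_i$, a constant $A$, and a positive probability vector $\pi$ with $\pi_1+\dots+\pi_i\le i/K$ for all $i$. Let $U$ be uniform on $(0,1)^d$, and let $Y=Y(U)$ take values in a finite $\vee$-closed set $C\subset[0,1]^d$. Write $w(u)=w_i$ on bin $i$, and let $\bar Y_j$ be $Y_j$ clipped to the closure of the bin of $U_j$. Suppose that*

$$\frac1d\sum_j\mathbb E\big[w(U_j)(U_j-\bar Y_j)^2\big]\le\delta,\qquad\frac1d\sum_j\mathbb E(U_j-Y_j)^2\le A\delta.$$

*Then, as $\delta\to0$ and uniformly in $d$, $C$, and $Y$,*

$$\frac1d\log|C|\ge L(\pi)-\frac12\log(\kappa\delta)-o(1)$$

*with $\kappa=12$. If $Y\le U$ always, the bound holds with $\kappa=3$.*

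*Proof.* Put $\Lambda=\lceil\log(1/\delta)\rceil$, $M=K\Lambda^2$, $m=\Lambda^4$, and $n=\lceil1/\delta\rceil$.

Round every codeword coordinate down to a multiple of $1/n$. This preserves closure and the condition $Y\le U$, and it does not enlarge $C$. By Minkowski's inequality, the two distortions become at most $(1+o(1))\delta$ and $O(\delta)$. Split $[0,1]$ into $M$ equal **cells**, which refine the bins.

*Step 1: couple $m$ inputs.* Choose a bin according to $\pi$, and choose a uniform cell $B^\circ$ in it. Then $\Pr(B^\circ\le b)\le b/M$. Put $B=\min(B^\circ+1,M)$ and $\gamma_b=M\Pr(B=b)$. We have $\gamma_b\le2K$. Apart from at most $K+1$ cells, $\gamma_b=K\pi_i$ on bin $i$.

For small $\delta$, the formula

$$\Pr(B'=b)=\frac{m-\gamma_b}{(m-1)M}$$

defines a distribution with $\Pr(B'\le b)\ge b/M$. We can therefore couple $B'\le B^\circ$. Then $B'<B$ except with probability at most $K/M$.

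For each channel $j$, independently draw such a pair $(B_j,B'_j)$ and an independent uniform winner in $[m]$. Assign cell $B_j$ to the winner and cell $B'_j$ to the other indices. Let $\Theta$ denote all these choices. Given $\Theta$, draw the variables $U^{(i)}_j$, for $i\in[m]$, independently and uniformly from their assigned cells.

Index $i$ receives cell $b$ with probability $\frac{\gamma_b}{mM}+\frac{m-\gamma_b}{mM}=\frac1M$. Thus each $U^{(i)}$ is uniform on the cube. Given $U^{(i)}$, index $i$ wins the channels independently, with probability $\gamma_b/m$ for a channel in cell $b$.

*Step 2: take the maximum.* The word $Y^*=\bigvee_iY(U^{(i)})$ belongs to $C$. Let $Z_j$ be the $j$-th coordinate of the codeword belonging to the winner of channel $j$.

If $Y_j$ and $U_j$ lie in different cells, then either $U_j$ is within $\delta^{1/3}$ of a cell boundary or $|U_j-Y_j|>\delta^{1/3}$. Averaged over $j$, this has probability $O(M\delta^{1/3})$. Consequently, $(B_j,Z_j)$ equals $(\text{cell of }Y_j^*,\,Y_j^*)$ except with average probability

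$$K/M+O(mM\delta^{1/3})=O(\Lambda^{-2}).$$

This pair takes at most $M(n+1)=e^{O(\Lambda)}$ values. Fano's inequality gives

$$\log|C|\ge H\big((B_j,Z_j)_{j\in[d]}\big)-o(1)\,d\ge dH(B)+H(Z\mid\Theta)-o(1)\,d.$$

From now on, write $U=U^{(1)}$ and $Y=Y(U)$. Let $\mathbf b=(b_j)$ be the cells of $U$, and let $S$ be the set of channels won by index $1$. The $m$ inputs are independent given $\Theta$, so $H(Z\mid\Theta)=mH(Y_S\mid S,\mathbf b)$.

Put $T_j=(\mathbf b,\,S\cap[j-1],\,Y_{S\cap[j-1]})$. Let $\rho_j$ be the conditional probability, given $T_j$, of the realized value of $Y_j$. Given $\mathbf b$, the memberships in $S$ are independent of each other and of $U$. The chain rule therefore gives

$$mH(Y_S\mid S,\mathbf b)=\sum_j\mathbb E[\gamma_{b_j}\log(1/\rho_j)].$$

Choose $j$ uniformly and independently, and include it in $T=(j,T_j)$. Abbreviate $\gamma=\gamma_{b_j}$, $\rho=\rho_j$, and $w=w(U_j)$. Then $\mathbb E\gamma=1$ and

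$$\frac1d\log|C|\ge\log M-\mathbb E[\gamma\log\gamma]+\mathbb E[\gamma\log(1/\rho)]-o(1).\tag{9}$$

Terms with $\gamma=0$ are interpreted as zero.

*Step 3: the conditioning reveals little.* The coordinates of $U$ are independent given $\mathbf b$, and $\mathbb E|S|=d/m$. Hence

$$\sum_{j=1}^dI(U_j;T_j\mid\mathbf b)\le I(U;S,Y_S\mid\mathbf b)=H(Y_S\mid S,\mathbf b)\le\frac dm\log(n+1)=O(d\Lambda^{-3}).$$

Let $Mr_T$ be the density of $U_j$ given $T$. By Pinsker's and Jensen's inequalities, its expected total variation distance from the uniform law on its cell is $O(\Lambda^{-3/2})$.

Fix $\varepsilon\in(0,1)$. Since $r\le(1+1/\varepsilon)(r-1)$ for $r\ge1+\varepsilon$, we get $\Pr(r_T(U_j)>1+\varepsilon)=O(\Lambda^{-3/2})$. By Markov's inequality, the event

$$\mathcal G=\big\{\Pr\big(r_T(U_j)\le1+\varepsilon\mid T,Y_j\big)\ge1-\varepsilon\big\}$$

fails with probability $O(\Lambda^{-3/2})$.

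*Step 4: apply the scalar bound.* Given $(T,Y_j)$, the value $\bar Y_j$ is fixed, and $U_j$ has density at most $Mr_T/\rho$. On $\mathcal G$, a part of this conditional law has mass at least $1-\varepsilon$ and density at most $M(1+\varepsilon)/\rho$. Apply (1) to that part, using $\kappa=3$ when $Y\le U$. For small $\delta$, the distortion hypothesis gives

$$\mathbb E[\mathbf 1_{\mathcal G}\,w\rho^2]\le\zeta,\qquad\text{where }\zeta=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^3\kappa M^2\delta.$$

Where $\gamma>0$, apply $\log t\le t-1$ to $t=w\rho^2/(\zeta\gamma)$. Multiplying by $\gamma\mathbf 1_{\mathcal G}$ and using $\rho\le1$ outside $\mathcal G$, we obtain

$$2\,\mathbb E[\gamma\log(1/\rho)]\ge\mathbb E\Big[\mathbf 1_{\mathcal G}\,\gamma\Big(\log\frac w{\zeta\gamma}+1\Big)\Big]-1=\mathbb E\Big[\gamma\log\frac w{\zeta\gamma}\Big]-o(1).$$

The last step holds because the integrand is $O(\Lambda)$ in absolute value. Substituting into (9) yields

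$$\frac1d\log|C|\ge\mathbb E\Big[\gamma\Big(\frac12\log w-\frac32\log\gamma\Big)\Big]-\frac12\log(\kappa\delta)-\frac32\log\frac{1+\varepsilon}{1-\varepsilon}-o(1).$$

The expectation equals $L(\pi)+O(1/M)$, and $\varepsilon$ is arbitrary. ∎

### Construct codecs

I use the following theorem of Bucklew and Wise [1982]. For a density $p$ with a finite absolute moment of some order greater than two, the least distortion of an $n$-level scalar quantizer is

$$\frac{1+o(1)}{12n^2}\Big(\int p^{1/3}\Big)^3\qquad(n\to\infty).\tag{10}$$

The quantizer can be taken to round to the nearest level, so it is monotone and idempotent.

**Theorem 11.** *For a non-increasing step function $\psi$, we have $R_{\mathsf C}(D)\le\Phi(\psi)-\frac12\log(12D)+o(1)$. For a non-decreasing one, the same bound holds for $R_{\mathsf M}(D)$.*

*Proof.* Merge steps of probability zero into their neighbors. Let $\psi_i$ be the value of $\psi$ on step $i$, and let $\mu_i$ be the integral of $p^{1/3}$ over that step. Put $Z=\sum_i\mu_ie^{-2\psi_i/3}$.

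On step $i$, use an optimal quantizer for the conditional law, with $n_i=\lceil n\mu_ie^{\psi_i/3}\rceil$ levels inside the step. The resulting map $q$ is monotone and idempotent, and $\psi\circ q=\psi$. By (10), its distortion is $(1+o(1))Z/(12n^2)$.

Let $Q$ be the map of Algorithm 1, let $\mathcal A$ be the set of blocks within budget, and let $\top=(q_{\max},\dots,q_{\max})$. Applying $q$ coordinate-wise does not change membership in $\mathcal A$, and $Q(\top)=\top$. Thus $Q$ is idempotent.

- If $\psi$ is non-increasing, then $\mathcal A$ is closed upward. The codebook is therefore closed under $\vee$, so $Q$ is closed.
- If $\psi$ is non-decreasing, then $\mathcal A$ is closed downward. For $x,y\in\mathcal A$, we have $Q(Q(x)\vee Q(y))=Q(q(x\vee y))=Q(x\vee y)$. If either block lies outside $\mathcal A$, both sides equal $\top$. So $Q$ is mergeable.

Summing $e^{-\sum_j\psi(y_j)}$ over all words $y$ made of levels of $q$ gives

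$$N\le1+e^{d(\mathbb E\psi(X_1)+\varepsilon)}\Big(\sum_in_ie^{-\psi_i}\Big)^d,$$

and the sum in parentheses is $(1+o(1))nZ$.

For fixed $n$ and $\varepsilon$, the law of large numbers gives $\Pr(X\notin\mathcal A)\to0$ as $d\to\infty$. By symmetry, blocks over budget add at most $\mathbb E[(X_1-q_{\max})^2\mathbf 1_{X\notin\mathcal A}]$ to the distortion, and this also tends to zero.

We can therefore meet distortion $D$ with $n=(1+o(1))\sqrt{Z/(12D)}$ and sufficiently large $d$. The rate is at most $\Phi(\psi)+\varepsilon-\frac12\log(12D)+o(1)$, and $\varepsilon$ is arbitrary. ∎

## B Evaluation details

For a class with constant $h_*$, the entry in Table 1 is $(h_*-h)/\log2+\frac12\log_2(\pi e/6)$. The prices used below are monotone, integrable, and bounded below. By dominated convergence, their values of $\Phi$ are limits of those of monotone step functions.

**Uniform.** Here $h=h_{\mathsf T}=0$, so all three constants vanish.

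**Exponential.** For unit mean, $h=1$ and $h_{\mathsf T}=\frac32\log3$. The price $\psi(x)=\max(x,0)$ gives $h_{\mathsf M}=1$. For non-increasing $\psi$, Jensen's inequality gives

$$\Phi(\psi)\ge h_{\mathsf T}+\mathbb E\psi(X_1)-\mathbb E\psi(3X_1)\ge h_{\mathsf T}.$$

Thus $h_{\mathsf C}=h_{\mathsf T}$.

**Gaussian.** Direct integration gives the transparent excess $\frac12\log_2(\sqrt3\pi/2)\approx0.722$. By symmetry, $h_{\mathsf C}=h_{\mathsf M}$.

Let $\nu(x)=\int_{-\infty}^xp^{1/3}$. The function $p^{2/3}\nu-F$ has derivative $(p^{2/3})'\nu$. It therefore rises from $0$ on the negative half-line and then falls to $-1$. Its unique zero $x_*>0$ maximizes $F/\nu$ and satisfies

$$\sqrt3\,e^{-x_*^2/3}F(x_*/\sqrt3)=F(x_*),\qquad x_*\approx1.082.$$

Put $\psi_*(x)=-\log p(\max(x,x_*))$ and $p_*=p^{1/3}e^{-2\psi_*/3}$. Then $p_*$ is a probability density that agrees with $p$ above $x_*$, and its distribution function is at least $F$. For non-decreasing $\psi$, Jensen's inequality gives

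$$\Phi(\psi)\ge\int\psi p-\int\psi p_*+\int\psi_*p_*\ge\int\psi_*p_*=\int\psi_*p=\Phi(\psi_*).$$

Consequently,

$$h_{\mathsf M}-h=\tfrac12\big(\mathbb E[\max(X_1,x_*)^2]-1\big)\approx0.194\text{ nats},$$

which gives a total excess of $0.534$ bits.
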